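# An Algebraic Converse for Infinite-message Computation in Collocated Networks, and the Sum-rate of Solving Linear Systems over Finite Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interactive computation of a fixed rational function in a collocated network is studied for independent uniform sources over a large finite field $\mathbb F_q$. The coefficients of the function lie in a fixed subfield, or are integers, in which case the characteristic must be large. The infinite-message minimum sum-rate is shown to be at least $\kappa\log q-O(1)$. Here $\kappa$ is the least number of messages needed when each message is one algebraic function of the sender's data and the earlier messages. If a shortest such scheme can be chosen rational, the bound is attained within an additive constant by a bounded number of messages. For every function, over large fields containing a root of a fixed polynomial, $\kappa$ symbols is the exact threshold for computing one sample with probability bounded away from zero. As an application, when $m\ge2$ nodes hold uniform additive shares of an $n\times n$ linear system, the infinite-message minimum sum-rate for solving it is $\big(\tfrac12mn(n+3)-n\big)\log q+O_{m,n}(1)$ for all $q$. The determinant is settled in the same way.

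## I. Introduction

In a collocated network, $m$ nodes observe independent memoryless sources and broadcast in turn. All nodes hear every message, and so does a sink, which must recover a samplewise function $f$ of the sources. Let $R_{sum,t}$ be the minimum sum-rate with $t$ messages and $R_{sum,\infty}$ its limit.

Ma, Ishwar and Gupta [2] gave a single-letter formula for $R_{sum,t}$. Ma and Ishwar [1] characterized $R_{sum,\infty}$ through an envelope that is concave in each marginal pmf, and evaluated it numerically for three binary sources. The dimension of this envelope problem grows with the alphabets. It therefore gives no direct answer when the nodes hold large numbers and the sink wants the result of a calculation with them.

This paper studies that regime. The sources are independent and uniform over $\mathbb F_q$, the function is a fixed rational map, and $q$ grows. We compare arbitrary codes with *algebraic schemes*, in which each message is one algebraic function of what its sender knows. The shortest scheme has a length $\kappa$ whose definition involves no probabilities. Our main result is

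$$R_{sum,\infty}\ \ge\ \kappa\log q-C ,$$

where $C$ depends only on $f$. If $f$ has integer coefficients, the characteristic must exceed a threshold depending on $f$.

When a shortest scheme can be chosen rational, this determines $R_{sum,\infty}$ within a constant. Block coding, noisy messages and unlimited interaction then save only boundedly many bits per sample. For the remaining functions we obtain only upper and lower bounds on $R_{sum,\infty}$. Even for them, $\kappa$ is the exact threshold for non-negligible success probability, over large fields containing a root of a fixed polynomial. Our constants come from a compactness argument and are not explicit.

We then evaluate $\kappa$ for two basic problems. Let node $j$ hold a uniform $n\times n$ matrix $A_j$ and, in the first problem, a uniform vector $b_j$. For fixed $m\ge2$ and $n\ge1$, and all prime powers $q$, we prove:

| Function | $R_{sum,\infty}$ |
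|---|---|
| $(\sum_jA_j)^{-1}\sum_jb_j$ | $\big(\tfrac12mn(n+3)-n\big)\log q+O(1)$ |
| $\det\sum_jA_j$ | $\big(\tfrac12mn(n+1)-n+1\big)\log q+O(1)$ |

A distributed form of Gaussian elimination attains both rates. The field structure is essential to the converse. Over the ring $\mathbb Z/p^h$, many small messages solve every system that is invertible modulo $p$ with only $(mn+o(1))\log p^h$ bits as $h\to\infty$ (Remark 4).

The two-terminal infinite-message limit is studied in [3], [4] and shown to be computable in [5]. Protocols with smooth or algebraic messages go back to Abelson [6] and Luo and Tsitsiklis [7]; see [8] for recent work. Those models restrict the form of the messages, and our converse shows how a lower bound for algebraic messages carries over to unrestricted codes. The bit complexity of several problems of linear algebra over finite fields is determined up to constant factors in [9]–[11], in two-party and message-passing models.

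Several ingredients have precedents. Matúš [12] passes from algebraic dependence to entropy by counting points, which is the direction opposite to our converse. The use of ultraproducts to compare counting with dimension follows Hrushovski [13]. Our extra announcements resemble the density-restoring step of Göös, Pitassi and Watson [14]. Lower bounds obtained from the denominator of a quotient appear in [7], for two processors and a restricted class of protocols. Lemma 2 is an analogue of Gerstenhaber's theorem [15] for several varieties, and it uses the fixed-point method of Draisma, Kraft and Kuttler [16].

Sec. II sets up the problem. Sec. III states and proves the main result. Sec. IV develops lower bounds on $\kappa$ and treats the two examples.

## II. Interactive Computation in Collocated Networks

### A. Problem formulation

Let $\Lambda$ be a finite field or $\mathbb Z$. Let $k_0$ be its field of fractions and $k$ an algebraic closure of $k_0$. Let $x=(x_1,\dots,x_m)$, where $x_j$ is a block of $d_j\ge1$ variables, and put $d=\sum_jd_j$. The desired function is

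$$f=P/Q,\qquad P=(P_1,\dots,P_\ell),$$

where $P_1,\dots,P_\ell,Q\in\Lambda[x]$ have no common non-unit factor and $Q\ne0$. At points where $Q$ vanishes, $f$ takes a special value $\bot$.

A field is *admissible* if it contains $\Lambda$, when $\Lambda$ is finite. When $\Lambda=\mathbb Z$, it is admissible if its characteristic is zero or exceeds a threshold $p_0$ depending only on $f$.

Fix an admissible $\mathbb F_q$. Node $j$ observes iid copies of $X_j$, where $X=(X_1,\dots,X_m)$ is uniform on $\mathbb F_q^d$. The nodes broadcast $t$ messages in cyclic order. Each message is a function of the sender's block of samples and the earlier messages, and may be empty. The sink must recover all samples of $f(X)$, with block error probability tending to zero as the blocklength grows.

The infimum of the total rates, in bits per sample, is $R_{sum,t}$, and $R_{sum,\infty}=\inf_tR_{sum,t}$. Logarithms have base 2.

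### B. Characterization of $R_{sum,t}$ for finite $t$

A *transcript* is a sequence $U=(U_1,\dots,U_t)$ of finite-valued random variables such that $U_i-(U^{i-1},X_j)-X$ is a Markov chain, where $j$ is the sender of message $i$.

**Fact 1** ([2, Corollary 1]; see [1, Fact 1]). $R_{sum,t}$ is the minimum of $I(X;U)$ over transcripts with $t$ messages that satisfy $H(f(X)\mid U)=0$.

Each message multiplies the likelihood of $x$ by a function of one block. Hence the sources stay independent given any prefix of a transcript, and a message of node $j$ changes the conditional law of $X_j$ only. We write

$$\imath=\log\big(q^d\,p_{X|U}(X\mid U)\big)$$

for the information density, so that $\mathbb E\,\imath=I(X;U)$. Summing over the $q^d$ values of $X$ gives

$$\mathbb P(\imath\le-\gamma)\le2^{-\gamma}.\tag{1}$$

## III. Characterization for Large Alphabets

### A. Algebraic schemes

We write $\operatorname{td}$ for transcendence degree. The *locus* of a tuple over an algebraically closed field is the irreducible variety defined by all polynomials over that field that vanish at the tuple.

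**Definition 1.** A *scheme* of length $r$ for $f$ consists of elements $w_1,\dots,w_r$ of an algebraic closure of $k(x)$, and senders $j_1,\dots,j_r$, such that

1. each $w_i$ is algebraic over $k(x_{j_i},w_1,\dots,w_{i-1})$;
2. each component of $f$ is algebraic over $k(w_1,\dots,w_r)$.

The scheme is *rational* if $w_i\in k_0(x_{j_i},w_1,\dots,w_{i-1})$ for all $i$ and the components of $f$ lie in $k_0(w_1,\dots,w_r)$. Let $\kappa$ be the least length of a scheme, and $\kappa_{\rm rat}$ the least length of a rational scheme.

Clearly $\kappa\le\kappa_{\rm rat}\le d$.

**Remark 1.** Replacing $k$ by a larger algebraically closed field $k'$ does not reduce $\kappa$. Indeed, for a scheme over $k'$, the locus of $(x,w,f(x))$ is an irreducible subvariety of $\{(x,w,z):P(x)=zQ(x)\}$. Definition 1 amounts to conditions on the dimensions of its coordinate projections. The existence of such a variety, cut out by a given number of equations of given degree, is a first-order statement over $k$. It holds in $k$ by model completeness of algebraically closed fields [22].

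### B. Main result

**Theorem 1.** *There are constants $C,p_0$ and a nonconstant univariate polynomial $\phi$ over $\Lambda$, depending only on $f$, such that the following hold for uniform sources over every admissible $\mathbb F_q$.*

*(i) For every transcript $U$, with any number of messages, every estimate $\widehat Z=\widehat Z(U)$ and every $\gamma\ge0$,*

$$\mathbb P\big(\widehat Z=f(X),\ \ \imath\le\kappa\log q-\gamma\big)\le C\,2^{-\gamma/C}.\tag{2}$$

*(ii) For all $t\ge m(d+1)$,*

$$\kappa\log q-C\ \le\ R_{sum,\infty}\ \le\ R_{sum,t}\ \le\ \kappa_{\rm rat}\log q+C.$$

*In particular, $R_{sum,\infty}=\kappa\log q+O(1)$ if $\kappa=\kappa_{\rm rat}$.*

*(iii) A single-sample protocol with at most $q^\kappa2^{-\gamma}$ possible transcripts is correct with probability at most $C2^{-\gamma/C}$. If $q\ge C$ and $\phi$ has a root in $\mathbb F_q$, some deterministic single-sample protocol that broadcasts $\kappa$ elements of $\mathbb F_q$ is correct with probability at least $1/C$.*

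**Remark 2.** The converse tolerates errors. Integrating (1) and (2) shows that if $\mathbb P(\widehat Z\ne f(X))\le\delta$, then $I(X;U)\ge(1-\delta)\kappa\log q-O(1)$.

The difficulty in (i) is that a loss incurred at every message would accumulate without bound. We therefore track, for each node, a variety that contains its source and in which the source looks generic. The conditional law may change arbitrarily often, but these varieties change at most $d$ times in total, because each change lowers a dimension. We pay only at those times. The resulting short sequence of varieties behaves like a scheme, as the next lemma shows.

Over an algebraically closed field $\mathbb K$, a *box* is a product $B=V_1\times\dots\times V_m$ of irreducible closed sets $V_j\subseteq\mathbb K^{d_j}$. A *chain* is a sequence of boxes

$$\mathbb K^d=B^0\supsetneq B^1\supsetneq\dots\supsetneq B^s$$

in which consecutive boxes differ in exactly one factor. Thus $s\le d$. No bound is placed on the degrees of the factors.

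**Lemma 1.** *There are integers $D,M,p_0$, depending only on $f$, with the following property. Over any admissible algebraically closed field, every chain can be assigned at most $M$ polynomials of degree at most $D$, called its tests, such that:*

*(a) No test vanishes identically on the last box of its chain.*

*(b) Let $B^0,\dots,B^s$ be a chain with $P=zQ$ on $B^s$ for some constant vector $z$. Suppose some $y\in B^s$ with $Q(y)\ne0$ is a zero of no test of any initial segment $B^0,\dots,B^i$, $0\le i\le s$. Then $\dim B^s\le d-\kappa$.*

*Proof.* **Step 1: the tests.** For a variety $V$, let $\mathcal I_a(V)$ be the space of polynomials of degree at most $a$ that vanish on it. Let $c_a(V)$ be the square matrix in reduced row echelon form whose rows span $\mathcal I_a(V)$ in the monomial basis.

Given $D$ and a chain $B^0,\dots,B^i$, let $c$ list the entries of $c_a(V)$ for all $a\le D$ and all factors $V$ of these boxes. Consider the polynomials $G(x,c)$, where $G$ has total degree at most $D$ and coefficients in $\Lambda$. If $\Lambda=\mathbb Z$, we also require the coefficients to have absolute value at most $D$. The tests are those of these polynomials that do not vanish identically on $B^i$. Their number is bounded in terms of $D$ and $f$, and (a) holds.

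Suppose that (b) fails for every $D$, with $p_0=D$. For each $D$ choose a field $\mathbb K_D$, a chain $(B_D^i)$, a vector $z_D$ and a point $y_D$ that violate it. We will construct a scheme of length less than $\kappa$.

**Step 2: a limit chain.** Fix a nonprincipal ultrafilter on the indices $D$; "almost all" refers to it. The length $s$ and the index of the factor changed at each step are the same for almost all $D$. Let $\mathbb K$ be the ultraproduct of the fields $\mathbb K_D$. It is algebraically closed and contains $k_0$, hence a copy of $k$. Let $y,z$ be the classes of $(y_D),(z_D)$.

A polynomial over $\mathbb K$ is represented by a sequence of polynomials of bounded degree. Consider the polynomials in $x_j$ whose representatives vanish on the $j$th factor of $B_D^i$ for almost all $D$. They form a prime ideal. Let $V_j^i$ be its zero set, and put $B^i=\prod_jV_j^i$. Then $B^0=\mathbb K^d$, the boxes are nested, and consecutive boxes differ in at most one factor. By the Nullstellensatz, each $c_a(V_j^i)$ is the class of the corresponding sequence of matrices.

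Let $\mathcal P_{a,j}$ be the space of polynomials of degree at most $a$ in $x_j$. An element of $\bigotimes_j\mathcal P_{a,j}$ vanishes on $\prod_jV_j$ exactly when its image in $\bigotimes_j(\mathcal P_{a,j}/\mathcal I_a(V_j))$ is zero. This is a first-order condition on its coefficients and the matrices $c_a(V_j)$. By Łoś's theorem,

$$G\text{ vanishes on }B^i\iff G_D\text{ vanishes on }B_D^i\text{ for almost all }D.\tag{3}$$

Thus $y\in B^s$, $Q(y)\ne0$, and $P=zQ$ on $B^s$. Some fixed set of $d-\kappa+1$ coordinates is algebraically independent on $B_D^s$ for almost all $D$. By (3) it is independent on $B^s$, so

$$\dim B^s>d-\kappa.\tag{4}$$

**Step 3: the point $y$ is generic at every stage.** Choose $a$ so large that all the ideals of the $V_j^i$ are generated in degree at most $a$. Let $c^i$ list the entries of $c_a(V_j^l)$ for all $j$ and all $l\le i$. Put $F_i=k(c^i)$, so that $F_0=k$.

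Suppose $G$ has coefficients in $\Lambda$ and $G(y,c^i)=0$. For almost all $D$, the corresponding polynomial $G(x,c_D^i)$ is among those considered in Step 1 and vanishes at $y_D$. It is therefore not a test, so it vanishes on $B_D^i$. By (3), $G(x,c^i)$ vanishes on $B^i$.

Consequently, coordinates that are algebraically independent on $B^i$ take values at $y$ that are algebraically independent over $k_0(c^i)$, and hence over $F_i$. On the other hand, $y_j$ lies in $V_j^i$, which is defined by equations over $F_i$. Therefore

$$\operatorname{td}(y_j/F_i)=\dim V_j^i,\qquad\operatorname{td}(y/F_i)=\dim B^i.\tag{5}$$

Also, $B^s\cap\{Q\ne0\}$ is nonempty and defined over $F_s$, so it has a point algebraic over $F_s$. Hence $f(y)=z$ is algebraic over $F_s$.

**Step 4: the scheme.** Consider step $i$, and let $j$ be the index of the factor that may change. Choose, among the entries of $c^i$, a transcendence basis $\theta_i$ of $F_i(y_j)$ over $F_{i-1}(y_j)$. Extend it to a transcendence basis $(\theta_i,w_i)$ of $F_i$ over $F_{i-1}$. The tuple $\theta_i$ will act as public randomness, and $w_i$ as the messages of node $j$.

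The other factors do not change, so (5) gives

$$\operatorname{td}\big(y/F_i(y_j)\big)=\operatorname{td}\big(y/F_{i-1}(y_j)\big).$$

By additivity of transcendence degree, $\operatorname{td}(F_i(y)/F_{i-1}(y))=|\theta_i|$. Since $F_i(y)$ is algebraic over $F_{i-1}(y,\theta_i)$, the tuple $\theta_i$ is algebraically independent over $F_{i-1}(y)$. Computing $\operatorname{td}(F_i(y)/F_{i-1})$ in two ways now gives

$$|w_i|=\dim B^{i-1}-\dim B^i.$$

It also follows, using (5) at $i=0$, that $(y,\theta_1,\dots,\theta_s)$ is algebraically independent over $k$. So $y$ is a tuple of indeterminates over the algebraic closure $k'$ of $k(\theta_1,\dots,\theta_s)$.

Every element of $F_i$ is algebraic over $k'(w_1,\dots,w_i)$. Hence every entry of $w_i$ is algebraic over $k'(y_j,w_1,\dots,w_{i-1})$, and $f(y)$ is algebraic over $k'(w_1,\dots,w_s)$. The entries of the $w_i$ therefore form a scheme over $k'$. Its length is $d-\dim B^s$, which is less than $\kappa$ by (4). This contradicts Remark 1. ∎

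We also need Bézout's inequality.

**Fact 2** (see [18]). Let $V$ be an irreducible affine variety over $\overline{\mathbb F}_q$. Let $G$ have degree at most $D$ and not vanish identically on $V$. The components of $V\cap\{G=0\}$ have dimension $\dim V-1$, and their degrees sum to at most $D\deg V$. Slicing by coordinate hyperplanes then shows that $V$ has at most $(\deg V)q^{\dim V}$ points with coordinates in $\mathbb F_q$.

*Proof of Theorem 1.* **(i)** Take $D,M,p_0$ and the tests from Lemma 1. Keeping the tests fixed, increase $D$ to bound the degrees of $P$ and $Q$. Increase $p_0$ so that $Q\ne0$ over every admissible field.

If $\gamma>2d\log q$, then (2) follows from (1). So assume $\gamma\le2d\log q$. By enlarging $C$ we may also assume $q>D^{2d}$. Put

$$\eta=2^{-\gamma/(4d+4)},\qquad\text{so that}\qquad\eta\ge q^{-1/2}>D^d/q.$$

*Extra announcements.* Let $\mathcal V_j$ be the set of irreducible closed $V\subseteq\overline{\mathbb F}_q^{\,d_j}$ with $\deg V\le D^{d_j-\dim V}$. We maintain public varieties $V_j\in\mathcal V_j$ containing $X_j$, starting with the whole spaces. Call node $j$ *settled* if every $V'\in\mathcal V_j$ with $V'\subsetneq V_j$ has conditional probability less than $\eta$, given everything announced so far. Initially all nodes are settled, by Fact 2.

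After each message of $U$, its sender $j$ does the following until it is settled. It selects, by a fixed public rule, some $V'\in\mathcal V_j$ with $V'\subsetneq V_j$ and conditional probability at least $\eta$. It announces whether $X_j\in V'$. If the answer is yes, $V_j$ is replaced by $V'$.

This loop terminates, since a yes lowers a dimension and a no shrinks a finite support. The original messages ignore the answers, so the law of $(X,U)$ is unchanged. The sources remain independent given any prefix of the enlarged transcript. The other nodes remain settled while node $j$ speaks.

Let $\nu$ be the total number of answers. At most $d$ of them are yes, and each is yes with conditional probability at least $\eta$. Hence $\mathbb E\nu\le d/\eta$ and

$$\mathbb P(\nu>\eta^{-2})\le d\eta.\tag{6}$$

*Genericity.* Call the start, and the end of each loop, a *checkpoint*. At a checkpoint all nodes are settled. Let $G$ be a polynomial of degree at most $D$, determined by the past, that does not vanish identically on the current box. We claim that

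$$\mathbb P\big(G(X)=0\mid\text{past}\big)\le mD^d\eta.\tag{7}$$

For a polynomial in a single block, Fact 2 shows that its zero set in $V_j$ is a union of at most $D^d$ proper subvarieties belonging to $\mathcal V_j$. This set has conditional probability at most $D^d\eta$. In general, start from a point of the box where $G\ne0$, and replace its blocks by $X_1,\dots,X_m$ one at a time. By conditional independence, each replacement turns a nonzero value into zero with probability at most $D^d\eta$. This proves (7).

The distinct boxes seen at checkpoints form a chain $B^0,\dots,B^s$. Apply (7) to the tests of $B^0,\dots,B^i$ at the checkpoint where $B^i$ first appears. These are at most $d+1$ stopping times. Hence the probability that some test vanishes at $X$ is at most $(d+1)MmD^d\eta$.

At the final checkpoint $\widehat Z$ is known. If $\widehat Z\ne\bot$ and some component of $P-\widehat ZQ$ does not vanish identically on $B^s$, then (7) bounds the probability that $\widehat Z$ is correct. Finally, $\mathbb P(f(X)=\bot)\le D/q\le\eta$.

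Combining these estimates with (6) and Lemma 1(b), we find that, outside an event of probability $O(\eta)$, a correct estimate implies the event

$$\mathcal E=\{\nu\le\eta^{-2},\ \ \dim B^s\le d-\kappa\}.$$

*Counting.* Fix a value $u$ of $U$. Together with the string of answers, it determines $B^s$. The number of strings of length at most $\eta^{-2}$ with at most $d$ yes answers is at most

$$(\eta^{-2}+1)^{d+1}\le2^{d+1}2^{\gamma/2}.$$

On $\mathcal E$, the box $B^s$ contains at most $D^dq^{d-\kappa}$ points of $\mathbb F_q^d$. So on $\mathcal E\cap\{U=u\}$, the source $X$ lies in a set that depends only on $u$ and has size at most $2^{d+1}D^d2^{\gamma/2}q^{d-\kappa}$.

The inequality $\imath\le\kappa\log q-\gamma$ says that $p_{X|U}(X\mid u)\le q^{\kappa-d}2^{-\gamma}$. Therefore

$$\mathbb P\big(\mathcal E,\ \imath\le\kappa\log q-\gamma\big)\le2^{d+1}D^d2^{-\gamma/2}.$$

Adding $O(\eta)$ proves (2).

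**(ii)** If $U$ determines $f(X)$, integrating (2) gives $I(X;U)\ge\kappa\log q-O(1)$, uniformly in $t$. Fact 1 yields the lower bound.

For the upper bound, take a shortest rational scheme. Write each message, and each output component, as a quotient of polynomials over $\Lambda$ in the permitted arguments. The nodes evaluate and broadcast the messages in order, one per round. A node whose denominator vanishes sends a flag instead. If a flag is sent or an output denominator vanishes, all nodes broadcast their sources in one further round.

This last round is needed only on a fixed hypersurface, which has probability $O(1/q)$ if $p_0$ is large enough. The transcript therefore has entropy at most $\kappa_{\rm rat}\log q+O(1)$.

Suppose no denominator vanishes, and let $\mathfrak p\subset\Lambda[x]$ be the kernel of evaluation at $X$. All $w_i$, and hence all components of $f$, then lie in $\Lambda[x]_{\mathfrak p}$. Since $f$ is in lowest terms, $Q\notin\mathfrak p$. So $f(X)\ne\bot$ and the computed value is correct. The protocol never errs, and Fact 1 applies.

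**(iii)** We have $\imath\le\log(1/p_U(U))$. With at most $q^\kappa2^{-\gamma}$ transcripts, this exceeds $\kappa\log q-\gamma/2$ with probability at most $2^{-\gamma/2}$. The first claim follows from (2), after enlarging $C$.

For the second claim, take a shortest scheme and let $Y$ be the locus of $(x,w)$ over $k$. It has dimension $d$. For each message and each output component, fix a polynomial equation witnessing Definition 1, with leading coefficient not identically zero on $Y$. All these data are defined over a finite extension $k_0(\alpha)$. Let $\phi$ be the minimal polynomial of $\alpha$ with denominators cleared.

A root of $\phi$ lets us read these data over $\mathbb F_q$. If $p_0$ is large enough, $Y$ remains absolutely irreducible of dimension $d$, and $Q$ and the leading coefficients remain nonzero on it. The Lang–Weil estimate [19] gives $|Y(\mathbb F_q)|=q^d+O(q^{d-1/2})$. For large $q$, there are thus at least $q^d/2$ points of $Y(\mathbb F_q)$ at which $Q$ and all leading coefficients are nonzero.

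Let each sender broadcast a uniformly chosen root in $\mathbb F_q$ of its equation, or $0$ if there is none. Let the sink choose its output in the same way. Write $\Pi$ for the product of the degrees of the equations. For each of the points $(x,w)$ just counted, the event that $X=x$, the messages are $w$, and the output is $f(x)$ has probability at least $q^{-d}/\Pi$. These events are disjoint, so the success probability is at least $1/(2\Pi)$. Fixing the random choices gives a deterministic protocol. ∎

## IV. Evaluation of $\kappa$

Theorem 1 turns any lower bound on $\kappa$ into a converse for all codes. A scheme must end in a box on which $f$ is constant, but this can be a weak constraint. For example, a proposed solution of a linear system can be checked from just $mn$ symbols: the solution and $m-1$ local residuals. The next result shows that a scheme must also keep the denominator from vanishing. It parallels the observation in [2] that the sink may be forced to learn more than the function.

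**Proposition 1.** *There are an algebraically closed field $K\supseteq k$ containing the components of $f(x)$, a box $B=\prod_jV_j$ over $K$ of dimension $d-\kappa$, and nonempty open sets $V_j^\circ\subseteq V_j$ with the following property. On $\prod_jV_j^\circ$, the denominator $Q$ has no zero and $f$ takes the constant value $f(x)$.*

*Proof.* Take a shortest scheme. Its messages are algebraically independent over $k$, since a message algebraic over its predecessors could be deleted. Let $K$ be the algebraic closure of $k(w_1,\dots,w_\kappa)$, and let $V_j$ be the locus of $x_j$ over $K$.

Each message lowers the transcendence degree of its sender's block by one. Hence $\sum_j\dim V_j\le d-\kappa=\operatorname{td}(x/K)$. It follows that $B=\prod_jV_j$ is the locus of $x$ over $K$ and has dimension $d-\kappa$. Put $z=f(x)\in K^\ell$. Then $P=zQ$ on $B$, and $Q$ does not vanish identically on $B$.

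Let $y$ be a generic point over $K$ of a component of $B\cap\{Q=0\}$, so that $\operatorname{td}(y/K)=d-\kappa-1$. Suppose this component projects dominantly onto every $V_j$. Then $y_j$ and $x_j$ satisfy the same polynomial equations over $K$, for each $j$. So every $w_i$ is algebraic over $k(y_{j_i},w_1,\dots,w_{i-1})$, and by induction over $k(y)$. This gives

$$\operatorname{td}(y/k)=\kappa+\operatorname{td}(y/K)=d-1.$$

But $P(y)=0$ and $Q(y)=0$, and the common zero set of $P$ and $Q$ contains no hypersurface because $f$ is in lowest terms. This is a contradiction.

Each component of $B\cap\{Q=0\}$ therefore projects into a proper closed subset of some $V_j$. Removing these finitely many subsets gives the sets $V_j^\circ$. ∎

We use two classical theorems, both over an algebraically closed field.

**Fact 3** (Rosenlicht [20]). A nowhere vanishing regular function on a product of irreducible varieties is a product of nowhere vanishing regular functions on the factors.

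**Fact 4** (Borel [21]). An algebraic action of the group of invertible upper triangular matrices on a nonempty projective algebraic set has a fixed point.

**Remark 3.** For $m=2$, these results give a bound that depends only on the denominator:

$$\kappa\ \ge\ \operatorname{rank}_{k(x)}\big(Q\,\partial_{x_1}\partial_{x_2}Q-(\partial_{x_1}Q)(\partial_{x_2}Q)^{\mathsf T}\big).$$

Indeed, $Q$ factors on $V_1\times V_2$ by Fact 3. The displayed bilinear form therefore vanishes on the product of the two tangent spaces at $x$, whose codimensions sum to at most $\kappa$.

For the examples we need a sharp bound for any number of nodes.

**Lemma 2.** *Let $m\ge2$, and let $V_1,\dots,V_m$ be irreducible locally closed sets of $n\times n$ matrices over an algebraically closed field. If $\det(A_1+\dots+A_m)$ has no zero on $\prod_jV_j$, then*

$$\sum_j\dim V_j\le m\binom n2+n.$$

*If the determinant is also constant there, the inequality is strict.*

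*Proof.* Write $\delta_j=\dim V_j$, and let $\mathbf 1$ be the identity matrix. After translating the sets and multiplying by a fixed invertible matrix, we may assume that $0\in V_j$ and that the function is $\det(\mathbf 1+\sum_jY_j)$. By Fact 3,

$$\det\Big(\mathbf 1+\sum_jY_j\Big)=\prod_j\det(\mathbf 1+Y_j)\tag{8}$$

on the product of the closures $\overline V_j$. In the constant case, we also have $\det(\mathbf 1+Y_j)=1$ on $\overline V_j$.

**Step 1: reduction to invariant sets.** Choose $g\ge n$ such that each $\overline V_j$ is cut out by polynomials of degree at most $g$. Let $\mathcal P$ be the space of all polynomials of degree at most $g$ in the entries of one matrix. Consider tuples of subspaces $\mathcal J_j\subseteq\mathcal P$, with $\dim\mathcal J_j=\dim\mathcal I_g(\overline V_j)$, that satisfy these conditions:

- The two sides of (8) have the same image in $\bigotimes_j(\mathcal P/\mathcal J_j)$.
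- The zero set $W_j$ of $\mathcal J_j$ contains $0$ and has local dimension at least $\delta_j$ there.
- In the constant case, $\det(\mathbf 1+Y)-1\in\mathcal J_j$.

All three conditions are closed, the second by upper semicontinuity of fibre dimension. They define a nonempty closed subset of a product of Grassmannians that is invariant under simultaneous conjugation. By Fact 4, there is such a tuple for which every $W_j$ is invariant under conjugation by invertible upper triangular matrices. Identity (8) holds on $\prod_jW_j$.

**Step 2: off-diagonal directions.** Let $T_j$ be the Zariski tangent space at $0$ of the reduced set $W_j$. Take $j\ne j'$, $Y\in T_j$ and $Y'\in T_{j'}$. Evaluate (8) at $Y_j=\varepsilon Y$ and $Y_{j'}=\varepsilon'Y'$, with $\varepsilon^2=\varepsilon'^2=0$ and all other matrices zero. The coefficient of $\varepsilon\varepsilon'$ gives

$$\operatorname{tr}(YY')=0.\tag{9}$$

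Since $T_j$ is invariant under diagonal conjugation, it is spanned by diagonal matrices and by matrix units $E_{ab}$, where $(a,b)$ ranges over a set $\Gamma_j$ of off-diagonal positions. Suppose $(b,a)\in\Gamma_j$ with $a<b$. From

$$(\mathbf 1+E_{ab})E_{ba}(\mathbf 1-E_{ab})=E_{ba}+E_{aa}-E_{bb}-E_{ab}$$

we get $(a,b)\in\Gamma_j$. By (9), no other $\Gamma_{j'}$ then contains either position. Each pair $a<b$ therefore contributes at most $\max(2,m)=m$ to $\sum_j|\Gamma_j|$, so

$$\sum_j|\Gamma_j|\le m\binom n2.\tag{10}$$

**Step 3: passing to the diagonal.** In the coordinate ring of $W_j$, let $\mathfrak m$ be the ideal of $0$. Let $J$ be the ideal generated by the off-diagonal entries $y_{ab}$.

If $a\ne b$ and $(a,b)\notin\Gamma_j$, then $y_{ab}$ vanishes on $T_j$, so $y_{ab}\in\mathfrak m^2$. The ring is graded by the weights of diagonal conjugation. Thus $y_{ab}$ is a combination of monomials of degree at least two that have the same nonzero weight as $y_{ab}$. Each such monomial contains an off-diagonal entry, so $y_{ab}\in\mathfrak mJ$.

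By Nakayama's lemma, $J$ is generated locally at $0$ by $|\Gamma_j|$ elements. By Krull's theorem, $W_j$ contains an irreducible closed set $\Delta_j$ of diagonal matrices such that

$$0\in\Delta_j,\qquad\dim\Delta_j\ge\delta_j-|\Gamma_j|.\tag{11}$$

**Step 4: diagonal directions.** Let $\Delta_j^\circ$ be the open subset of $\Delta_j$ where $\det(\mathbf 1+Y_j)\ne0$. It contains $0$. By (8), each function $1+\sum_j(Y_j)_{aa}$ has no zero on $\prod_j\Delta_j^\circ$.

A nonconstant regular function on an irreducible variety omits only finitely many values. So for each $a$, the entry $(Y_j)_{aa}$ is nonconstant on $\Delta_j$ for at most one $j$. Hence $\sum_j\dim\Delta_j\le n$. Together with (10) and (11), this proves the bound.

If $\sum_j\dim\Delta_j=n$, then each $\Delta_j$ is a coordinate subspace and at least one of them is nonzero. On that subspace $\det(\mathbf 1+Y_j)$ is not constant. This gives strictness in the constant case. ∎

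*Example (linear systems and determinants).* Write $A=\sum_jA_j$ and $b=\sum_jb_j$, where $A_j\in\mathbb F_q^{n\times n}$ and $b_j\in\mathbb F_q^n$ are all independent and uniform.

**Theorem 2.** *For all $m\ge2$ and $n\ge1$ there is a constant $C_{m,n}$ such that the following hold for every prime power $q$.*

*(i) If $X_j=(A_j,b_j)$ and $f=A^{-1}b$, with $f=\bot$ for singular $A$, then*

$$\Big|R_{sum,\infty}-\Big(\frac{mn(n+3)}2-n\Big)\log q\Big|\le C_{m,n}.$$

*(ii) If $X_j=A_j$ and $f=\det A$, then*

$$\Big|R_{sum,\infty}-\Big(\frac{mn(n+1)}2-n+1\Big)\log q\Big|\le C_{m,n}.$$

*Proof.* We show that $\kappa$ and $\kappa_{\rm rat}$ both equal the stated coefficient in every characteristic. Theorem 1(ii), applied with $\Lambda=\mathbb Z$ and then with $\Lambda=\mathbb F_p$ for the finitely many primes $p\le p_0$, covers all $q$.

*Lower bounds.* In (i), $f=\operatorname{adj}(A)b/\det A$ is in lowest terms, because $\det A$ is irreducible and the numerator has smaller degree in $A$. Apply Proposition 1, and let $z$ be the constant value of $f$.

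On the box we have $\sum_j(A_jz-b_j)=0$. The summands depend on different blocks, so each is constant. Thus $(A_j,b_j)\mapsto A_j$ embeds $V_j^\circ$ in the space of matrices. The determinant has no zero on the product of the images, and Lemma 2 gives

$$mn(n+1)-\kappa\le m\binom n2+n.$$

In (ii), Proposition 1 gives a box on which the determinant is a nonzero constant. The strict form of Lemma 2 yields

$$mn^2-\kappa\le m\binom n2+n-1.$$

These are the required lower bounds on $\kappa$.

*Upper bounds.* Suppose the nodes hold matrices $N_j$ with $c$ columns and sum $N$. One elimination step is as follows.

1. Nodes $1,\dots,m-1$ broadcast their first rows.
2. Node $m$ computes the first row of $N$ and writes it as $\mu\,(1,v_2,\dots,v_c)$. It broadcasts $v_2,\dots,v_c$ and keeps the pivot $\mu$.
3. Every node subtracts $v_i$ times its first column from its $i$th column, for $i=2,\dots,c$. It then deletes its first row and first column.

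The step uses $mc-1$ symbols, and the new matrices sum to the Schur complement of the pivot in $N$.

For (i), start from $N_j=[A_j\ \ b_j]$ and perform $n$ steps. The pivots are ratios of leading principal minors of $A$, so they are nonzero rational functions in every characteristic. The announced vectors form a unit upper triangular system equivalent to $Az=b$, which the sink solves. The length of this rational scheme is

$$\sum_{c=2}^{n+1}(mc-1)=\frac{mn(n+3)}2-n.$$

For (ii), start from $N_j=A_j$, perform $n$ steps, and let node $m$ broadcast the product of the pivots. The length is

$$1+\sum_{c=1}^{n}(mc-1)=\frac{mn(n+1)}2-n+1.\qquad∎$$

For two nodes, Theorem 2 says that it is optimal, within a constant, for one node to send all its data and the other to announce the answer. For large $m$ and $n$, the coefficient of $\log q$ is about half that of the total source entropy.

**Remark 4.** Over $\mathbb Z/p^h$, Dixon's lifting method [17] solves a system that is invertible modulo $p$ much more cheaply. The nodes first broadcast $A_j\bmod p$. Suppose a vector $z_i$, congruent to the solution modulo $p^i$, is public, together with all residuals $A_jz_i-b_j\bmod p^i$. Each node broadcasts the next base-$p$ digit of the $n$ entries of its residual. These digits determine $z_{i+1}$ and the new residuals modulo $p^{i+1}$. The total is $mn^2+mnh$ digits, or $(mn+mn^2/h)\log p^h$ bits. Theorem 2 and Remark 2 show that, over the field with the same number of elements, no amount of interaction gives such a saving.
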